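# Approximation by normalized exponential neural network operators on the whole space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which functions can be approximated uniformly on all of $\mathbb R^d$ by neural networks whose activation functions are normalized exponentials of distances, measured in an arbitrary norm. Every such function extends continuously to the horofunction compactification. First, we construct sampling operators, estimate their error, and show that they converge for all functions with this extension if every limit of faces of the dual unit ball is a face. Second, we prove that this condition is necessary for approximation by any networks with bounded coefficients, and by arbitrary networks if $d\le3$. Finally, for the Euclidean distance, we obtain an estimate of Jackson type on the whole space, of the best order possible for sampling operators.

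**Keywords:** feed-forward neural networks; approximation rate; unbounded domains; horofunction compactification; faces of convex bodies

**Mathematics Subject Classification:** 41A25, 41A30, 41A63, 52A21

## 1. Introduction

The classical density theorems for feed-forward neural networks concern compact sets of inputs (see [1, 2], and [3] for interpolation in metric spaces). On the whole space, the architecture restricts the behaviour of a network at infinity, and one must first find out which functions can be approximated at all. Van Nuland [4] answered this for multilayer perceptrons whose activation function has finite limits at $\pm\infty$. We study the networks

$$N(x)=\sum_{k=1}^n c_kg_k(x),\qquad g_k(x):=\frac{e^{-A\|x-x_k\|}}{\sum_{i=1}^ne^{-A\|x-x_i\|}},\qquad x\in\mathbb R^d, \tag{1.1}$$

where $x_k\in\mathbb R^d$ are the nodes, $c_k\in\mathbb R$, $A>0$, and $\|\cdot\|$ is a norm. When $c_k=f(x_k)$, we call (1.1) a sampling operator.

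These activation functions were studied for the Euclidean norm by Cao, Zhang and He [5]. For $d=1$, Cao, Li, Zhao and Lv [6] proved uniform approximation on $\mathbb R$ for continuous functions with finite limits at $\pm\infty$. Jiang [7] gave the following explicit construction.

**Theorem 1.1** ([7, Theorem 3.1]). *Let $f\in C(\mathbb R)$ have finite limits $f(\pm\infty)$, and let $N$ be the sampling operator with nodes $k/m$, $|k|\le n$, and $A=m$. Then*

$$\|f-N\|_{\mathbb R}\le C\left(\omega\Big(f,\frac1m\Big)+\max_{\pm}\sup_{x\ge n/m}|f(\pm x)-f(\pm\infty)|+e^{-(1-1/m)n}\|f\|_{\mathbb R}\right).$$

We ask what replaces the two limits when $d\geq2$, and whether the theorem then remains true for every norm.

A necessary condition is easy to find. Put

$$h_x(z):=\|z-x\|-\|x\|,$$

and let $\mathcal H$ be the closure of $\{h_x:x\in\mathbb R^d\}$ under locally uniform convergence. This compact metrizable space is the horofunction compactification of Gromov [8]. Its elements are convex, are 1-Lipschitz, and vanish at $0$. We regard $f\in C(\mathcal H)$ as the function $x\mapsto f(h_x)$ on $\mathbb R^d$, which has the same uniform norm. Every network belongs to $C(\mathcal H)$, with

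$$N(h)=\frac{\sum_kc_ke^{-Ah(x_k)}}{\sum_ke^{-Ah(x_k)}}. \tag{1.2}$$

Hence so does every uniform limit of networks. For $d=1$, $C(\mathcal H)$ is exactly the class in Theorem 1.1.

Whether this condition is also sufficient depends on the dual unit ball $K$. A *face* of $K$ is a nonempty convex subset that contains both endpoints of every segment in $K$ whose midpoint it contains. We consider the condition

**(F)** *Every Hausdorff limit of faces of $K$ is a face of $K$.*

It holds for all smooth norms and all polyhedral norms. Walsh [10] used it to answer a question of Rieffel [9] in metric geometry. We need the following part of his results, where $s_E(z):=\max_{q\in E}\langle q,z\rangle$.

**Theorem 1.2** ([10, Theorems 1.1 and 1.2]). *For every face $F$ of $K$, we have $s_F\in\mathcal H$. If (F) holds, then every $h\in\mathcal H$ is the limit of an almost-geodesic. In particular, $h=\lim h_{y_j}$ for a sequence satisfying*

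$$\|y_0-y_i\|+\|y_i-y_j\|-\|y_0-y_j\|\to0\qquad(j\ge i\to\infty). \tag{1.3}$$

Below, $B$ is the closed unit ball of $\|\cdot\|$, $|\cdot|$ is the Euclidean norm, $\|f\|_I$ is the uniform norm on $I$, and $\omega$ is the usual modulus of continuity. Constants $C$ depend only on $d$ and the norm. We use basic convex analysis as in [12].

In Section 2, we construct operators for an arbitrary norm and prove that they converge on $C(\mathcal H)$ under (F). In Section 3, we prove the converse, which gives our main result, Corollary 3.1. In Section 4, we obtain the sharp rate for the Euclidean norm, which improves the rate in Theorem 1.1 even for $d=1$. Section 5 contains examples.

## 2. Neural network operators on normed spaces

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and set

$$\lambda(x):=\int\|x-z\|\,d\gamma(z),\qquad \Omega_R:=\{x:\lambda(x)\le R\}.$$

The function $\lambda$ is convex and 1-Lipschitz, and $\|x\|\le\lambda(x)\le\|x\|+\lambda(0)$. Fix $\beta$ with $[-\frac12,\frac12]^d\subset\beta B$, and let $m\ge1$ and $R\ge\max\{2\lambda(0),4\beta\}$. Then $\Omega_R$ is convex and $\frac R2B\subset\Omega_R\subset RB$. Let $x_1,\dots,x_n$ be the points of $m^{-1}\mathbb Z^d\cap\Omega_R$, and define

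$$G_{m,R}(f,x):=\sum_{k=1}^nf(x_k)\frac{e^{-m\|x-x_k\|}}{\sum_{i=1}^ne^{-m\|x-x_i\|}}. \tag{2.1}$$

The formula

$$\varrho(h,h'):=\int\Big|h-h'-\int(h-h')\,d\gamma\Big|\,d\gamma$$

defines a continuous metric on the compact space $\mathcal H$, so it induces the topology. Let $\bar\omega(f,\cdot)$ be the least concave majorant of the modulus of continuity of $f\in C(\mathcal H)$ in this metric. Then $\bar\omega(f,t)\to0$ as $t\to0$. Finally, put

$$D(x,y):=\|x-y\|+\lambda(y)-\lambda(x)\ge0,\qquad \delta(R):=\sup_{x\in\mathbb R^d}\min_{y\in\Omega_R}D(x,y).$$

**Theorem 2.1.** *For every norm and every $f\in C(\mathcal H)$,*

$$\|f-G_{m,R}(f)\|_{\mathbb R^d}\le C\,\bar\omega\Big(f,\frac1m+\delta(R)\Big). \tag{2.2}$$

*If (F) holds, then*

$$\lim_{R\to\infty}\delta(R)=0. \tag{2.3}$$

**Remark 2.1.** (1) For $d=1$, (2.1) is the operator of Theorem 1.1. No relation between $m$ and $R$ is required in any dimension.

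(2) The shape of $\Omega_R$ matters, and cubes fail even for the Euclidean norm. Let $u$ be a unit vector with positive coordinates. As $x\to\infty$ along $u$, the weights become proportional to $e^{m\langle u,x_k\rangle}$. For nodes filling a cube, they concentrate at the same corner for every such $u$, so the direction is lost.

(3) The quantity $D(x,y)$ is the mean extra length of a path from $x$ to a random point when it must pass through $y$. It is an averaged form of the detour used to study almost-geodesics in [9, 11].

*Proof of (2.2).* Fix $x$. The function $z\mapsto\|x-y\|+\|y-z\|-\|x-z\|$ is nonnegative, has mean $D(x,y)$, and differs from $h_y-h_x$ by a constant. Hence

$$\varrho(h_x,h_y)\le2D(x,y). \tag{2.4}$$

Let $y^*$ be a point of $\Omega_R$ nearest to $x$, and put $\Delta(y):=\|x-y\|-\|x-y^*\|$. We claim that

$$D(x,y)\le2\Delta(y)+\delta(R),\qquad y\in\Omega_R. \tag{2.5}$$

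**Case 1.** $x\in\Omega_R$. Then $D(x,y)\le2\|x-y\|=2\Delta(y)$.

**Case 2.** $x\notin\Omega_R$. Take $y'\in\Omega_R$ with $D(x,y')\le\delta(R)$, and $y''\in[x,y']$ with $\lambda(y'')=R$. Since $D(x,y')=D(x,y'')+D(y'',y')$, we have

$$\|x-y^*\|+R-\lambda(x)\le D(x,y'')\le\delta(R).$$

As $\lambda(y)\le R$, this gives $D(x,y)\le\Delta(y)+\delta(R)$.

Next we count the nodes in the convex sets $S_t:=\{y\in\Omega_R:\Delta(y)\le t\}$. Put $\tau:=8\beta/m$, $\theta:=\tau/(2R)\le1$ and $Q:=[-\frac1{2m},\frac1{2m}]^d$. The set $S_\tau$ contains $(1-\theta)y^*+\theta\Omega_R$. It therefore contains a ball of radius $2\beta/m$, and hence a cube $z_0+2Q$.

For any convex $S\supset z_0+2Q$, we have

$$S+Q\subset\tfrac32S-\tfrac12z_0,\qquad \tfrac12(S+z_0)+Q\subset S.$$

Comparing volumes, we get

$$2^{-d}m^d\operatorname{vol}S\le\#(S\cap m^{-1}\mathbb Z^d)\le(3/2)^dm^d\operatorname{vol}S.$$

By convexity, $S_{j\tau}\subset y^*+j(S_\tau-y^*)$ for $j\geq1$. So $S_{j\tau}$ contains at most $(3j)^d$ times as many nodes as $S_\tau$. The weights $g_k(x)$ are proportional to $e^{-m\Delta(x_k)}$, and thus

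$$\sum_k\Delta(x_k)g_k(x)\le\sum_{j\ge1}j\tau(3j)^de^{-8\beta(j-2)}\le\frac Cm. \tag{2.6}$$

By Jensen's inequality and (2.4)–(2.6),

$$|f(x)-G_{m,R}(f,x)|\le\bar\omega\Big(f,\sum_k\varrho(h_x,h_{x_k})g_k(x)\Big)\le\bar\omega\Big(f,\frac Cm+2\delta(R)\Big).$$

Concavity gives (2.2). □

*Proof of (2.3).* The function $D$ extends continuously to $\mathcal H\times\mathbb R^d$ by

$$D(h,y)=h(y)+\lambda(y)-\int h\,d\gamma=h(y)+\|y\|+\int(h_y-h)\,d\gamma.$$

Given $h$, take $(y_j)$ as in Theorem 1.2. Letting $j\to\infty$ in (1.3) gives $\|y_0-y_i\|+h(y_i)-h(y_0)\to0$. Also $\|y_0-y_i\|-\|y_i\|\to h(y_0)$. Hence $h(y_i)+\|y_i\|\to0$, and $D(h,y_i)\to0$ by dominated convergence.

Thus the continuous functions $h\mapsto\min_{y\in\Omega_R}D(h,y)$ decrease pointwise to $0$ on $\mathcal H$ as $R\to\infty$. By Dini's theorem, the convergence is uniform. □

## 3. Norms for which the approximation fails

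In this section, the nodes, their number and the parameter $A$ are arbitrary and may depend on $f$.

**Theorem 3.1.** *If (F) fails, there is $f\in C(\mathcal H)$ with the following property. For every $M>0$, there is $\eta>0$ such that $\|f-N\|_{\mathbb R^d}>\eta$ for all networks (1.1) with $\max_k|c_k|\le M$.*

**Theorem 3.2.** *If the set $\operatorname{ext}K$ of extreme points of $K$ is not closed, there is $f\in C(\mathcal H)$ with $0\le f\le1$ such that $\|f-N\|_{\mathbb R^d}\ge\frac12$ for all networks (1.1).*

**Corollary 3.1.** *For any norm on $\mathbb R^d$, the following are equivalent:*

(i) *Condition (F) holds.*

(ii) *$G_{m,R}(f)\to f$ uniformly on $\mathbb R^d$ as $m,R\to\infty$, for every $f\in C(\mathcal H)$.*

(iii) *Every $f\in C(\mathcal H)$ is the uniform limit of a sequence of networks with uniformly bounded coefficients.*

*They imply that*

(iv) *the uniform closure of the networks (1.1) is $C(\mathcal H)$.*

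*For $d\le2$, all four statements hold for every norm. For $d=3$, each of them holds if and only if $\operatorname{ext}K$ is closed.*

**Remark 3.1.** (1) Sampling operators have $|c_k|\le\|f\|_{\mathbb R^d}$. So if the operators (2.1) do not converge on all of $C(\mathcal H)$, no other choice of nodes and of $A$ does.

(2) For $d\ge4$, (F) can fail although $\operatorname{ext}K$ is closed [10, Example 5.3]. For these norms we have not decided whether (iv) can hold through unbounded coefficients.

We first describe the networks on certain subsets of $\mathcal H$. For $h\in\mathcal H$, $a>0$ and $p\in\mathbb R^d$, put

$$h^{a,p}(z):=ah\Big(\frac{z-p}a\Big)-ah\Big(\frac{-p}a\Big).$$

Since $(h_x)^{a,p}=h_{ax+p}$, we have $h^{a,p}\in\mathcal H$. The conjugate $h^*(q):=\sup_z(\langle q,z\rangle-h(z))$ is nonnegative, and its domain $\operatorname{dom}h^*:=\{h^*<\infty\}$ lies in $K$. Moreover,

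$$(h^{a,p})^*(q)=ah^*(q)+\langle q,p\rangle+\text{const}. \tag{3.1}$$

Write the affine hull of $\operatorname{dom}h^*$ as $q_0+V$, with $V$ a linear subspace, and let $P$ be the orthogonal projection onto $V$. From $h=h^{**}$ we get $h(z)=\langle q_0,z-Pz\rangle+h(Pz)$. So for $p\in V$, (1.2) becomes

$$N(h^{a,p})=\frac{\sum_kc_k\mu_ke^{-Aah((Px_k-p)/a)}}{\sum_k\mu_ke^{-Aah((Px_k-p)/a)}},\qquad\mu_k:=e^{-A\langle q_0,x_k-Px_k\rangle}. \tag{3.2}$$

**Lemma 3.1.** *If (F) fails, at least one of the following holds:*

(a) *For some $h\in\mathcal H$, the function $h^*$ is not affine on its domain.*

(b) *There are distinct compact convex sets $E_1,E_2$ with the same affine hull such that $s_{E_1},s_{E_2}\in\mathcal H$.*

*Proof.* Suppose that (a) is false. For each $h\in\mathcal H$, the set $E=\operatorname{dom}h^*$ is then closed, by lower semicontinuity. Also $h=s_E^{1,p}$ for some $p$, so $s_E=h^{1,-p}\in\mathcal H$.

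Since (F) fails and $\mathcal H$ is closed, Theorem 1.2 gives a compact convex set $E_1\subset K$ that is not a face and satisfies $s_{E_1}\in\mathcal H$. Choose such a set of maximal dimension. There are $q_1,q_2\in K$ with $\frac12(q_1+q_2)\in E_1$ and $q_1\notin E_1$. By separation, there are $w$ and $\alpha$ with

$$s_{E_1}(w)<\alpha<\langle q_1,w\rangle.$$

Let $h_{y_j}\to s_{E_1}$. For large $j$, we have $h_{y_j}(w)<\alpha<\|w\|=h_0(w)$, so $h_{t_jy_j}(w)=\alpha$ for some $t_j\in(0,1)$. By convexity,

$$h_{t_jy_j}(z)=t_jh_{y_j}(z/t_j)\ge h_{y_j}(z).$$

A subsequence of $(h_{t_jy_j})$ therefore converges to some $h\in\mathcal H$ with $h\ge s_{E_1}$ and $h(w)=\alpha$. It follows that $h^*=0$ on $E_1$ and $h^*(q_1)>0$.

Put $E_2:=\operatorname{dom}h^*\supset E_1$. If $E_2$ were a face, it would contain $q_1$ and $q_2$. The nonnegative affine function $h^*$ could then not vanish at their midpoint. So $E_2$ is not a face, and by maximality it has the same affine hull as $E_1$. Finally, $s_{E_2}(w)\ge h(w)>s_{E_1}(w)$, so $E_2\ne E_1$. □

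The next lemma shows that a network with bounded coefficients can follow a very rough function only by using nearby nodes.

Let $W$ be a Euclidean space of dimension $r\ge1$. By a *kernel* we mean a locally bounded Borel function $L:W\to[0,\infty)$, positive on some nonempty open set, such that

$$L(z+z')\ge L(z)L(z'),\qquad L(tz)=L(z)^t\quad(t>0). \tag{3.3}$$

Set

$$L^\sharp(y):=\int_{|z|\le1}L(z)L(y-z)\,dz\quad(|y|<6),\qquad L^\sharp(y):=0\quad(|y|\ge6).$$

Fix a continuous nowhere differentiable function $\phi:[0,100]\to[0,1]$. Given $w_0\in W$, put $U:=\{w:|w-w_0|\le10\}$ and $\psi(w):=\phi(|w-w_0|^2)$. Then $\psi$ has infinite variation on every nondegenerate segment in $U$.

**Lemma 3.2.** *For every $M>0$, there is $\eta=\eta(M,r)>0$ with the following property. Let $L$ be a kernel and $b\in\mathbb R$. Let finitely many $y_k\in W$, $\mu_k>0$ and $c_k\in[-M,M]$ be given. Suppose that on $U$*

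$$v(w):=\sum_k\mu_kL(y_k-w)>0,\qquad T(w):=\frac1{v(w)}\sum_kc_k\mu_kL(y_k-w)$$

*satisfy $\|T-\psi-b\|_U\le\eta$. Then, whenever $|w-w_0|\le6$,*

$$\sum_k\mu_kL^\sharp(y_k-w)>0,\qquad b-\frac12\le\frac{\sum_kc_k\mu_kL^\sharp(y_k-w)}{\sum_k\mu_kL^\sharp(y_k-w)}\le b+\frac32. \tag{3.4}$$

*Proof.* For distinct $w,w'\in U$, put

$$\pi_k(w):=\frac{\mu_kL(y_k-w)}{v(w)},\qquad\kappa=\kappa(w,w'):=\frac{L(w'-w)v(w')}{v(w)}.$$

By (3.3), $\pi_k(w)\ge\kappa\pi_k(w')$. Summing over $k$ gives $\kappa\le1$, and

$$|T(w)-T(w')|=\Big|\sum_kc_k\big(\pi_k(w)-\kappa\pi_k(w')\big)-(1-\kappa)T(w')\Big|\le2M(1-\kappa).$$

Hence $\kappa\le\exp(-|T(w)-T(w')|/(2M))$. By (3.3), $\kappa$ is multiplicative under subdivision of $[w,w']$. Therefore

$$\kappa(w,w')\le\exp\Big(-\frac1{2M}\operatorname{Var}_{[w,w']}T\Big).$$

Let $\Lambda>0$. Every segment in $U$ of length at least $1$ has a partition on which the variation sum of $\psi$ exceeds $\Lambda+1$. A partition in the same proportions works for all nearby segments. By compactness, the number of pieces can be bounded by some $J$. If $\eta\le1/(2J)$, then $T$ has variation at least $\Lambda$ on all these segments. So we can choose $\eta\le\frac14$, depending only on $M$ and $r$, such that

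$$\kappa(w,w')\le\theta:=\frac{8^{-r}}{8M+2}\qquad(w,w'\in U,\ |w-w'|\ge1). \tag{3.5}$$

Now fix $w$ with $|w-w_0|\le6$, and set

$$I_k:=\mu_k\int_{|z|\le1}L(z)L(y_k-w-z)\,dz,\qquad I:=\sum_kI_k=\int_{|z|\le1}L(z)v(w+z)\,dz.$$

Since $L$ is positive on an open cone, $I>0$. By $L(4z)=L(z)L(3z)$ and (3.5),

$$\int_{2\le|z|\le4}L(z)v(w+z)\,dz=4^r\int_{\frac12\le|z|\le1}L(z)v(w+z)\,\kappa(w+z,w+4z)\,dz\le4^r\theta I. \tag{3.6}$$

Suppose that $y:=y_k-w$ satisfies $|y|\ge6$, and put $t:=3/|y|\le\frac12$. The map $z\mapsto z':=z+t(y-z)$ sends the unit ball into $\{2\le|z'|\le4\}$ and has Jacobian at least $2^{-r}$. By (3.3),

$$L(z')L(y-z')\ge L(z)L(y-z)^tL(y-z)^{1-t}=L(z)L(y-z).$$

Changing variables, summing over these $k$ and using (3.6), we obtain

$$\sum_{|y_k-w|\ge6}I_k\le8^r\theta I=\frac I{8M+2}. \tag{3.7}$$

The remaining $I_k$ equal $\mu_kL^\sharp(y_k-w)$, so their sum is positive. Furthermore,

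$$\frac1I\sum_kc_kI_k=\frac1I\int_{|z|\le1}L(z)v(w+z)T(w+z)\,dz\in\Big[b-\frac14,\,b+\frac54\Big].$$

Deleting the indices in (3.7) and renormalizing changes this mean by at most $2M/(8M+2)<\frac14$. This proves (3.4). □

*Proof of Theorem 3.1.* We treat the two alternatives of Lemma 3.1. In each case we define $f$, suppose that $|c_k|\le M$ and $\|f-N\|_{\mathbb R^d}\le\eta$ with $\eta$ from Lemma 3.2, and reach a contradiction.

**Case 1.** (a) holds for $h$. Take $W:=\mathbb R\times V$ and $w_0:=(11,0)$, so that $a\ge1$ for $(a,p)\in U$. The map $(a,p)\mapsto h^{a,p}$ is continuous on $U$. It is also injective. Indeed, by (3.1), $h^{a,p}=h^{a',p'}$ makes $(a-a')h^*$ affine on $\operatorname{dom}h^*$. This forces $a=a'$, and then $p-p'\in V\cap V^\perp$. By Tietze's theorem, there is $f\in C(\mathcal H)$ with $f(h^{a,p})=\psi(a,p)$ on $U$.

The function $(a,z)\mapsto ah(z/a)$ is convex and positively homogeneous for $a>0$, and its absolute value is at most $\|z\|$. Hence

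$$L(-a,z):=e^{-Aah(z/a)}\quad(a>0),\qquad L(-a,z):=0\quad(a\le0)$$

defines a kernel on $W$. With $y_k:=(0,Px_k)$, formula (3.2) says that $N(h^{a,p})=T(a,p)$. By the first part of (3.4), some $y_k$ satisfies $|y_k-w_0|<6$. But $|y_k-w_0|\ge11$ for all $k$.

**Case 2.** (b) holds. Let $q_0+V$ be the common affine hull. Since $E_1\ne E_2$, we have $\dim V\ge1$. Take $W:=V$ and $w_0:=0$. By (3.1), the points $s_{E_i}^{1,p}$ with $i\in\{1,2\}$ and $p\in U$ are all distinct. So there is $f\in C(\mathcal H)$ with

$$f(s_{E_1}^{1,p})=\psi(p),\qquad f(s_{E_2}^{1,p})=\psi(p)+3,\qquad p\in U.$$

By (3.2), Lemma 3.2 applies to both kernels $L_i:=e^{-As_{E_i}}$ on $V$, with the same $y_k=Px_k$, $\mu_k$ and $c_k$. For $|p|\le6$, it gives

$$\sum_k(c_k-2)\mu_kL_1^\sharp(y_k-p)<0,\qquad\sum_k(c_k-2)\mu_kL_2^\sharp(y_k-p)>0.$$

The functions $L_i^\sharp$ are bounded, positive for $|p|<6$, and zero elsewhere. Integrate the first inequality against $L_2^\sharp(p)\,dp$ and the second against $L_1^\sharp(p)\,dp$. Since convolution is commutative, the number

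$$\sum_k(c_k-2)\mu_k\,(L_1^\sharp*L_2^\sharp)(y_k)$$

is both negative and positive, which is impossible. □

*Proof of Theorem 3.2.* Let $q\in\overline{\operatorname{ext}K}\setminus\operatorname{ext}K$. By Theorem 1.2 and closedness, the linear function $\ell:=\langle q,\cdot\rangle$ belongs to $\mathcal H$. Let $F$ be the face containing $q$ in its relative interior, and let $q+V$ be its affine hull. Then $\dim V\ge1$, and $s:=s_F-\ell$ satisfies $s(z)\ge c|z|$ on $V$ for some $c>0$. Define

$$f(h):=\min\Big\{1,\ c^{-1}\max_{|z|\le1}|h(z)-\ell(z)|\Big\}.$$

For $p\in V$, we have $(s_F^{1,p}-\ell)(z)=s(z-p)-s(-p)$. This is at least $c$ when $z\in V$ is a unit vector with $p=-|p|z$. Thus

$$f(\ell)=0,\qquad f(s_F^{1,p})=1\quad(p\in V). \tag{3.8}$$

By (3.2), for any network,

$$N(s_F^{1,p})=\frac1{v(p)}\sum_kc_ke^{-A\ell(x_k)}e^{-As(Px_k-p)},\qquad v(p):=\sum_ke^{-A\ell(x_k)}e^{-As(Px_k-p)}.$$

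The integral $\int_Ve^{-As(Px_k-p)}dp$ is finite and independent of $k$. Therefore

$$N(\ell)=\frac{\int_VN(s_F^{1,p})\,v(p)\,dp}{\int_Vv(p)\,dp}. \tag{3.9}$$

If $\varepsilon=\|f-N\|_{\mathbb R^d}$, then (3.8) and (3.9) give $\varepsilon\ge N(\ell)\ge1-\varepsilon$. □

*Proof of Corollary 3.1.* Theorem 2.1 gives (i)⇒(ii), and Theorem 3.1 gives (iii)⇒(i). The implications (ii)⇒(iii)⇒(iv) are immediate. By Theorem 3.2, (iv) implies that $\operatorname{ext}K$ is closed.

It remains to check two facts noted in [10, Section 5]: (F) always holds for $d\le2$, and for $d=3$ it holds if $\operatorname{ext}K$ is closed. Let faces $F_j$ converge to a set $E$ that is not a face. We may assume that they are proper, so $E\subset\partial K$. The smallest face $F$ containing $E$ is proper, differs from $E$, and has a relative interior point in $E$.

If $\dim F=d-1$, its relative interior is open in $\partial K$. Then $F_j$ meets it, and so equals $F$, for large $j$. This is impossible, so $1\le\dim F\le d-2$ and $d\geq3$.

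If $d=3$, then $F$ is a segment, and $E$ has an extreme point $q$ in the relative interior of $F$. Applying Carathéodory's theorem in $F_j$ and passing to the limit, we write $q$ as a convex combination of points of $E\cap\overline{\operatorname{ext}K}$. As $q$ is extreme in $E$, it is one of them. Hence $\operatorname{ext}K$ is not closed. □

## 4. Neural network operators on Euclidean spaces

Now let $\|\cdot\|=|\cdot|$. If $|x|\to\infty$ and $x/|x|\to u$, then $h_x\to-\langle u,\cdot\rangle$. Hence $C(\mathcal H)$ consists of the functions

$$f=\tilde f\circ\Phi,\qquad\Phi(x):=\frac x{1+|x|},\qquad\tilde f\in C(B).$$

By Corollary 3.1, a continuous function is a uniform limit of networks if and only if $f(tu)$ has a finite limit as $t\to\infty$, uniformly in $|u|=1$.

Graded nodes give the best rate. For an integer $m\ge2$, let $\Sigma$ be a maximal $1/m$-separated subset of the unit sphere, and put $r_j:=j/(m-j)$ for $1\le j\le m-1$. Let $N_m(f)$ be the sampling operator with nodes $r_jw$, $w\in\Sigma$, and $A=m^3$. It has $n\le Cm^d$ nodes.

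**Theorem 4.1.** *For every $f\in C(\mathcal H)$,*

$$\|f-N_m(f)\|_{\mathbb R^d}\le C\,\omega(\tilde f,n^{-1/d}). \tag{4.1}$$

**Remark 4.1.** (1) No choice of $n$ sampling nodes gives a better order on the class $\omega(\tilde f,t)\le t^\alpha$, $0<\alpha\le1$. Indeed, $\tilde f(\xi)=\min_k|\xi-\Phi(x_k)|^\alpha$ belongs to this class and has all samples equal to zero. A comparison of volumes gives $\|\tilde f\|_B\ge n^{-\alpha/d}$.

(2) For $d=1$ and Lipschitz $\tilde f$, Theorem 1.1 gives the order $1/m+m/n$, which is at best $n^{-1/2}$. Estimate (4.1) gives $n^{-1}$.

*Proof.* Write $x=ru$ with $r\geq0$ and $|u|=1$. Let $w^*\in\Sigma$ be nearest to $u$, so that $|u-w^*|\le1/m$. Consider a node $y=sw$, $w\in\Sigma$, with

$$|x-y|\le\min_k|x-x_k|+m^{-2}. \tag{4.2}$$

Put $\tau:=\min\{r,s,1\}$. Since $|ru-sw|^2=(r-s)^2+rs|u-w|^2$, comparison with the node $sw^*$ gives

$$m^{-2}\ge\frac{rs}{2(r+s)}\big(|u-w|^2-|u-w^*|^2\big)\ge\frac\tau4\big(|u-w|^2-|u-w^*|^2\big).$$

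Hence $\tau|u-w|\le\sqrt5/m$.

Among the radii $r_j$ in the closed interval between $s$ and $r$, let $s'$ be the nearest to $r$. Comparison with the node $s'w^*$ gives

$$|r-s'|+|s'-s|=|r-s|\le|x-y|\le|r-s'|+\frac{s'}m+\frac1{m^2}.$$

So $|s-s'|\le(1+s')/m$. For $\varphi(t):=t/(1+t)$, this implies $|\varphi(s)-\varphi(s')|\le1/m$. Since $\varphi(r_j)=j/m$, we also have $|\varphi(r)-\varphi(s')|\le1/m$. Therefore

$$|\Phi(x)-\Phi(y)|\le|\varphi(r)-\varphi(s)|+\tau|u-w|\le\frac5m.$$

Each node violating (4.2) has weight at most $e^{-m}$. Thus

$$|f(x)-N_m(f,x)|\le\omega\Big(\tilde f,\frac5m\Big)+ne^{-m}\omega(\tilde f,2)\le(5+2mne^{-m})\,\omega\Big(\tilde f,\frac1m\Big).$$

Since $n\le Cm^d$, (4.1) follows. □

## 5. Examples

**Example 5.1.** For the $\ell^1$ norm, $h_x$ is a sum of one-dimensional terms, so $\mathcal H=[-\infty,\infty]^d$. The dual ball is a cube, so (F) holds, and the closure of the networks is $C([-\infty,\infty]^d)$. For $d\ge2$, the function $\tanh\langle x,e_1\rangle$ can thus be approximated with the $\ell^1$ distance but not with the Euclidean one. For $\langle x,e_1\rangle/(1+|x|)$, the opposite is true.

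**Example 5.2.** For $x=(\xi_1,\xi_2,\xi_3)$, take the norm of [10, Example 5.2] and the following target function:

$$\|x\|=\max\Big\{|\xi_1|+|\xi_3|,\sqrt{\xi_1^2+\xi_2^2}\Big\},\qquad f(x)=\max\{\|x-e_3\|,\|x+e_3\|\}-\|x\|.$$

Then $0\le f\le1$, and $f$ extends to $\mathcal H$ by $f(h)=\max\{h(e_3),h(-e_3)\}$. The extreme points $(\cos t,\sin t,0)$ of $K$ tend, as $t\downarrow0$, to the midpoint $q=e_1$ of the face $F=[e_1-e_3,e_1+e_3]$. Here $s_F(x)=\xi_1+|\xi_3|$, so (3.8) holds for this $f$. By (3.9), no network of any size approximates $f$ better than the constant $\frac12$.

**Example 5.3.** Let $\|x\|=\max\{\|x\|_1,c|x|\}$ with $c>0$. *The networks are dense in $C(\mathcal H)$ if and only if $c^2$ is not one of the integers $2,\dots,d-1$.*

Here $K$ is the convex hull of $Q=[-1,1]^d$ and the Euclidean ball of radius $c$. For $|u|=1$, let $Q_u$ be the face of $Q$ on which $\langle\cdot,u\rangle$ is maximal. The corresponding face of $K$ is $Q_u$ if $\|u\|_1>c$, is $\{cu\}$ if $\|u\|_1<c$, and is $\operatorname{conv}(Q_u\cup\{cu\})$ if $\|u\|_1=c$.

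Suppose that $c^2=k\in\{2,\dots,d-1\}$. The point $e_1+\dots+e_k$ is not extreme. It is a limit of extreme points $cu$, with $u$ supported on the first $k$ coordinates and $\|u\|_1<c$. So Theorem 3.2 applies.

If $c^2=1$ or $c^2=d$, the norm is $\ell^1$ or a multiple of the Euclidean norm, and (F) holds. In the remaining cases, $cu$ is never in the affine hull of $Q_u$, because this would force $cu\in\{0,\pm1\}^d$. So $\operatorname{conv}(Q_u\cup\{cu\})$ is a pyramid. Apart from $K$ and finitely many faces of $Q$, the faces of $K$ are then exactly the sets $\operatorname{conv}(G\cup\{cu\})$, where either $G=\emptyset$ and $\|u\|_1\le c$, or $G$ is a face of $Q_u$ and $\|u\|_1=c$. For each of the finitely many $G$, these conditions are closed in $u$. Hence (F) holds.

## 6. Conclusions

In $\mathbb R^d$, the two limits at infinity required on the line are replaced by continuity on the horofunction compactification. Sampling operators can approximate all such functions exactly when the faces of the dual unit ball form a closed family, and the explicit operators (2.1) then do so. This is the case for every norm in the plane, but fails for simple norms in three dimensions. For the Euclidean distance, graded nodes attain the optimal sampling order uniformly on the whole space.

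## References

1. G. Cybenko, Approximation by superpositions of a sigmoidal function, *Math. Control Signals Systems*, **2** (1989), 303–314.
2. A. Pinkus, Approximation theory of the MLP model in neural networks, *Acta Numer.*, **8** (1999), 143–195.
3. F. L. Cao, S. B. Lin, Z. B. Xu, Constructive approximate interpolation by neural networks in the metric space, *Math. Comput. Model.*, **52** (2010), 1674–1681.
4. T. D. H. van Nuland, Noncompact uniform universal approximation, *Neural Netw.*, **173** (2024), 106181.
5. F. L. Cao, Y. Q. Zhang, Z. R. He, Interpolation and rates of convergence for a class of neural networks, *Appl. Math. Model.*, **33** (2009), 1441–1456.
6. F. L. Cao, Z. C. Li, J. W. Zhao, K. Lv, Approximation of functions defined on full axis of real by a class of neural networks: Density, complexity and constructive algorithm, *Chinese J. Comput.*, **35** (2012), 786–795.
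7. B. Jiang, Rate of approximaton by some neural network operators, *AIMS Math.*, **9** (2024), 31679–31695.
8. M. Gromov, Hyperbolic manifolds, groups and actions, In: *Riemann surfaces and related topics*, Ann. of Math. Stud. 97, Princeton: Princeton University Press, 1981, 183–213.
9. M. A. Rieffel, Group C\*-algebras as compact quantum metric spaces, *Doc. Math.*, **7** (2002), 605–651.
10. C. Walsh, The horofunction boundary of finite-dimensional normed spaces, *Math. Proc. Cambridge Philos. Soc.*, **142** (2007), 497–507. Numbering as in arXiv:math/0510105.
11. M. Akian, S. Gaubert, C. Walsh, The max-plus Martin boundary, *Doc. Math.*, **14** (2009), 195–240.
12. R. T. Rockafellar, *Convex analysis*, Princeton: Princeton University Press, 1970.
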